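# Sparse Rank Learning with an L1 Margin: Which Non-Smooth Measures Can Be Optimized Directly?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned ranker should score well on a non-smooth retrieval measure and use few features. We determine the cost of meeting both demands with a linear model, when the competitor is the best weight vector of $L_1$ norm at most one, evaluated at margin $\gamma$. The data are lists of at most $n$ documents, with $d$ bounded features and arbitrary labels.

We reduce ranking to importance weighted pairwise classification, with a regret bound that holds against every competitor. This yields a randomized algorithm that comes within $\varepsilon$ of the competitor using $O(\log(n/\varepsilon)/\gamma^2)$ features. Up to polynomial factors, its running time is $d^{O(\log(1/\varepsilon)/\gamma^2)}$ for untruncated NDCG and MAP, which is polynomial for fixed $\gamma$ and $\varepsilon$. It is $d^{O(\log(n/\varepsilon)/\gamma^2)}$ for WTA, MRR and NDCG truncated at a position $t\le\sqrt n$.

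For small $\gamma$ and $\varepsilon$, these bounds are tight up to constant factors in the number of features and in the exponents. The lower bound on features is unconditional. The lower bounds on time assume the randomized Gap Exponential Time Hypothesis (Gap-ETH) and apply to algorithms that output a linear ranker.

**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Theory, Algorithms

**Keywords:** learning to rank, direct optimization, sparsity, reductions, Gap-ETH

## 1. INTRODUCTION

Ranking functions for document retrieval are judged by measures such as Winner Takes All (WTA), Mean Reciprocal Rank (MRR), Mean Average Precision (MAP) and Normalized Discounted Cumulative Gain (NDCG). Each is piecewise constant in the model parameters, so training usually works with a substitute for it.

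Sun, Qin, Tao and Wang [20] proposed to pursue direct optimization and sparsity together. They reduced NDCG to importance weighted pairwise classification and added an $L_1$ penalty. They named other measures, and the theory of sparse rankers, as directions for future work. Two questions underlie this program.

First, can an efficient algorithm actually optimize the measure over $L_1$-bounded models? A regret bound relative to the Bayes optimal classifier does not settle this, because a restricted model may be far from Bayes optimal.

Second, how many features must the resulting ranker keep?

We answer both questions for the margin benchmark, in which the competitor receives credit for a comparison only if it wins by $\gamma$. There is no assumption on the labels, so the competitor may make many errors.

We begin with a reduction whose importance weights sum to at most one and whose regret bound holds against any competitor. For untruncated NDCG and MAP, the bound does not depend on the list length.

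We then turn the reduction into an algorithm, RestartRank, which returns a linear ranker with $O(\log(n/\varepsilon)/\gamma^2)$ features. This many features are necessary in the worst case, even for nonlinear rankers. Searching over all supports of that size would take quasi-polynomial time. Nevertheless, for untruncated NDCG and MAP, RestartRank takes polynomial time at every fixed $\gamma$ and $\varepsilon$.

Finally, we prove matching lower bounds under Gap-ETH, for algorithms with linear output and for small $\gamma$ and $\varepsilon$. For WTA, MRR and NDCG@10, exhaustive search has the optimal exponent up to a constant factor. Truncating NDCG therefore changes the complexity of optimizing it. Among discounts satisfying a mild regularity condition, one explicit quantity decides whether polynomial time is possible.

Section 2 reviews earlier work. Section 3 presents the reduction, Section 4 the algorithm and Section 5 the lower bounds. Section 6 concludes. Proofs of the theorems are in the appendix.

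## 2. RELATED WORK

Methods for optimizing ranking measures fall broadly into two groups. The first optimizes an explicit substitute, such as a convex bound [24] or a smoothed measure [21]. The second prescribes the updates directly, as in LambdaRank [5] and RSRank [20]. Sparse rankers are commonly obtained through an $L_1$ penalty or constraint [14, 20]. These methods do not guarantee a near-optimal value of the measure on arbitrary data. Ranking perceptrons [6] bound their loss by the competitor's surrogate loss, which can be much larger than its true loss. Integer programming [18] is exact but has no polynomial time guarantee.

Regret reductions for AUC were given in [1, 3]. Wang et al. [22] found that the discount $1/r$ is critical for the statistical ability of NDCG to distinguish rankers. We find a computational transition at the same discount.

The margin benchmark comes from classification [4]. The closest work is that of Diakonikolas, Kane and Manurangsi [7], who learn $L_1$-bounded halfspaces by guessing the examples on which an online learner should update. They obtain time $d^{O(1/\gamma^2)}$ for a constant approximation factor. Under Gap-ETH, they prove a lower bound of $d^{(1/\gamma)^{2-o(1)}}$ for learners whose output retains most of the margin.

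We borrow their guessing idea. Guessing an arbitrary pair from a list would put $\log n$ in the exponent, and our reduction removes this factor. For lists of length two, our lower bound concerns classification with additive error. It has no $o(1)$ loss, gives the dependence on $\varepsilon$, and requires no margin of the output.

Several other ingredients are known. Sampling a violating document is used in WARP [23]. Our updates are those of Winnow and exponentiated gradient [13, 15]. Sparsification by sampling is Maurey's argument, used for margins in [19]. Our feature lower bound is a list analogue of Freund's bound on the size of majority votes [10]. The embedding in Lemma 2 combines parity fingerprints with the majority random access code [2]; a related shattering construction appears in [11].

## 3. REDUCTION FRAMEWORK

The training set has $m$ queries. Each has at most $n$ documents, where $n\ge2$, with feature vectors $x_i\in[-1,1]^d$ and grades $y_i\in\{0,\dots,l\}$. A document is *relevant* if its grade is positive. Each query has between $1$ and $R_{\max}\le n$ relevant documents. A vector $\beta$ sorts documents by decreasing $\langle\beta,x_i\rangle$, breaking ties by index.

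### 3.1 Ranking Measures

A *discount* is a sequence $1=D(1)\ge D(2)\ge\dots\ge0$. Write $I(r)=\sum_{a\le r}D(a)$. NDCG with discount $D$ is $\sum_i(2^{y_i}-1)D(\text{position of }i)$, divided by its largest possible value. Standard NDCG has $D(r)=1/\log_2(1+r)$. NDCG@$t$ sets this discount to zero beyond position $t$. WTA is NDCG@1 with binary grades.

We use a common form for all the measures. Fix a query and a level $h\ge1$, and let $Y=\{i:y_i\ge h\}$ have size $R\ge1$. For $i\in Y$, let $b_i$ count the documents outside $Y$ that precede $i$. With $b_{(1)}\le\dots\le b_{(R)}$ denoting the sorted counts, put

$$
\Phi(b)=\frac1{I(R)}\sum_{a=1}^R D(a+b_{(a)}),\qquad
\Phi(b)=\frac1R\sum_{a=1}^R\frac a{a+b_{(a)}},\qquad
\Phi(b)=\frac1{1+b_{(1)}} \tag{1}
$$

for NDCG, MAP and MRR respectively. Each $\Phi$ takes values in $[0,1]$ and is nonincreasing in every count.

For MAP and MRR, take $h=1$. For NDCG, draw $h$ with probability proportional to $2^{h-1}I(|\{i:y_i\ge h\}|)$. Since $2^y-1=\sum_{h=1}^y2^{h-1}$, in every case the average value of the measure is

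$$M(\beta)=\mathbb E\,\Phi(b),$$

where the expectation is over a uniform query and its level.

Two numbers describe a discount on lists of length at most $n$:

$$
K=\max\{R/t:\ 1\le t\le R\le n,\ I(R)\le2I(t)\},
$$
$$
A=\min\{A'\ge1:\ D(r)-D(r+1)\le A'D(r)/r\ \text{ for all }r<n\}.
$$

The *concentration* $K$ is large when a small fraction of the leading positions carries half of the ideal gain. The *steepness* $A$ measures how abruptly the discount falls. Always $2\le K\le n$ and $A\le n$. The appendix verifies the following examples.

- Standard NDCG has $A=1$ and $K\le64$.
- The discount $r^{-\alpha}$ with fixed $0<\alpha<1$ has $A=1$ and bounded $K$.
- The discount $r^{-\alpha}$ with $\alpha\ge1$ has $K\ge\lfloor\sqrt n\rfloor$.
- NDCG@$t$ with $t\le n$ has $A\le t$ and $K\ge n/t$.

### 3.2 Problem Definition

**Definition 1.** A document $j\notin Y$ is a *$\gamma$-rival* of $i\in Y$ under $\beta$ if $\langle\beta,x_i-x_j\rangle<\gamma$. The *margin value* $M_\gamma(\beta)$ is $\mathbb E\,\Phi(b)$, with $b_i$ now equal to the number of $\gamma$-rivals of $i$. Let
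$$\mathrm{OPT}_\gamma=\max_{\|\beta\|_1\le1}M_\gamma(\beta).$$

Thus $M_\gamma$ counts a narrow win as a loss. For $\gamma>0$ we have $M_\gamma(\beta)\le M(\beta)$. Equality holds if the scores of differently graded documents always differ by at least $\gamma$.

**Definition 2.** The *direct optimization problem* is to find $\hat\beta\in\mathbb R^d$ with $M(\hat\beta)\ge\mathrm{OPT}_\gamma-\varepsilon$.

As in [20], the importance weights depend on the current ranker. The weight of a pair is the probability that the following procedure returns it.

> **Procedure 1** Sample-Pair($\beta$)
>
> 1. Draw a uniform query and a level $h$ as in Section 3.1.
> 2. Draw $i$ uniformly from $Y$.
> 3. If $i$ has no $(\gamma/2)$-rival under $\beta$, return nothing.
> 4. Otherwise draw such a rival $j$ uniformly and return $(i,j)$.

### 3.3 The Main Theorem

Call a returned pair *valid* for a competitor $\beta^*$ if $\langle\beta^*,x_i-x_j\rangle\ge\gamma$. Let $\mathrm{reg}(\beta,\beta^*)$ be the probability that Sample-Pair($\beta$) returns a valid pair.

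Every returned pair is an error of $\beta$ at margin $\gamma/2$. So $\mathrm{reg}(\beta,\beta^*)$ is a pairwise regret: the weighted error of $\beta$ at margin $\gamma/2$, minus that of $\beta^*$ at margin $\gamma$, under the same weights. Define

$$
\Lambda(\varepsilon)=
\begin{cases}
(4A/\varepsilon)\min\{R_{\max},\,(2K)^{\lceil\log_2(2/\varepsilon)\rceil}\}&\text{for NDCG with discount }D,\\
144/\varepsilon^3&\text{for MAP},\\
2R_{\max}/\varepsilon&\text{for MRR}.
\end{cases}
$$

**THEOREM 1.** *For every training set, all $\beta,\beta^*\in\mathbb R^d$, $\gamma>0$ and $\varepsilon\in(0,1)$,*
$$M_\gamma(\beta^*)-M_{\gamma/2}(\beta)\le\varepsilon+\Lambda(\varepsilon)\,\mathrm{reg}(\beta,\beta^*).$$

For standard NDCG and MAP, $\Lambda(\varepsilon)$ is at most a polynomial in $1/\varepsilon$, independently of $n$. Hence a competitor that is noticeably better than the current ranker corrects a noticeable weighted share of its errors, however long the lists are.

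## 4. RESTARTRANK

### 4.1 Objective Function

The objective is $M$ itself. Theorem 1 shows that, while the current ranker is suboptimal, a sampled pair is valid for the best competitor with probability bounded below. A multiplicative online learner can make only $O(\log(2d)/\gamma^2)$ consecutive valid updates from its initial state. For standard NDCG and MAP, at fixed $\gamma$ and $\varepsilon$, a short run therefore reaches a good ranker with probability inverse polynomial in $d$. We repeat the run and select by $M$.

### 4.2 Algorithm

Set

$$
\eta=\frac\gamma8,\qquad
T=\Big\lfloor\frac{32\ln(2d)}{\gamma^2}\Big\rfloor+1,\qquad
s=\Big\lceil\frac{32\ln(8n/\varepsilon)}{\gamma^2}\Big\rceil,\qquad
p=\frac{\varepsilon}{4\Lambda(\varepsilon/4)}.
$$

For $\theta\in\mathbb R^d$, let $P_\theta$ be the distribution on the $2d$ signed coordinate vectors that gives $\pm e_k$ probability proportional to $\exp(\pm\eta\theta_k)$.

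> **Algorithm 1** RestartRank
>
> Repeat $\lceil2p^{-T}\ln(1/\delta)\rceil$ times: set $\theta=0$ and perform $T$ rounds of the following steps.
>
> 1. Let $\beta$ be the mean of $P_\theta$.
> 2. Record as a candidate the average of $s$ independent draws from $P_\theta$.
> 3. If Sample-Pair($\beta$) returns $(i,j)$, add $x_i-x_j$ to $\theta$.
>
> Return the candidate with the largest value of $M$.

We count arithmetic operations and treat the number of grades as a constant.

**THEOREM 2.** *Let $\gamma,\varepsilon,\delta\in(0,1/2)$. On every training set, with probability at least $1-\delta$, RestartRank returns a vector $\hat\beta$ with at most $s$ nonzero entries and*
$$M(\hat\beta)\ge\mathrm{OPT}_\gamma-\varepsilon.$$
*Its running time is*
$$(2d)^{O(\log(1/p)/\gamma^2)}\cdot\mathrm{poly}(m,n)\cdot\log(1/\delta).$$

*Suppose also that the queries are independent draws from one distribution and $m\ge C(s\ln(2d)+\ln(1/\delta))/\varepsilon^2$, for an absolute constant $C$. Then the same inequality holds for population values, with error $2\varepsilon$ and probability at least $1-2\delta$.*

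For standard NDCG and MAP, $\log(1/p)=O(\log(1/\varepsilon))$. For every measure in Section 3.1, it is $O(\log(n/\varepsilon))$. For NDCG@$t$ it is also $O(\log(tR_{\max}/\varepsilon))$, so a fixed cutoff is harmless when queries have boundedly many relevant documents.

## 5. LOWER BOUNDS

### 5.1 Assumption and Baseline

We use randomized Gap-ETH [9, 16] in the following form.

**Gap-ETH.** *There are constants $c_*,\rho>0$ and $\Delta$ with the following property. Consider 3-CNF formulas on $\nu$ variables, each occurring in at most $\Delta$ clauses. No randomized algorithm with running time $O(2^{c_*\nu})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment falsifies at least a $\rho$ fraction of the clauses.*

This follows from the usual form with $O(\nu)$ clauses by the degree reduction of [17].

Fix the measure, $n$, $\gamma$ and $\varepsilon$. Let $E^*$ be the infimum of the numbers $E$ such that some randomized algorithm solves Definition 2, with probability $2/3$, in time $d^E\,\mathrm{poly}(m)$. The polynomial may depend on the fixed parameters. The output need not be sparse, have small norm or retain a margin.

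The natural baseline tries all $(2d)^s$ possible candidates of Algorithm 1. Its exponent is $O(\log(n/\varepsilon)/\gamma^2)$.

### 5.2 Results

#### 5.2.1 Running time

By convention, put $K=1$ for MAP and $K=n$ for MRR.

**THEOREM 3.** *Assume Gap-ETH. Let the measure be MAP, MRR, or NDCG with any discount satisfying $D(2)<1$. For all $n\ge2$, $\gamma\le\gamma_0$ and $\varepsilon\le\varepsilon_0$,*
$$E^*\ge c\,\frac{\log(K/\varepsilon)}{\gamma^2}.$$
*If $K\ge K_0$ and $\gamma\le\gamma_0$, then $E^*\ge c\log(K)/\gamma^2$ even for $\varepsilon=1/2$. Here $c,\gamma_0,K_0>0$ are absolute constants, and $\varepsilon_0>0$ depends at most on $D(2)$.*

Theorems 2 and 3, with the examples of Section 3.1, give Table 1.

**Table 1: The optimal exponent under Gap-ETH, for small $\gamma$ and $\varepsilon$. Constants may depend on $\alpha$.**

| Measure | $E^*$ |
|---|---|
| Standard NDCG; MAP; discount $r^{-\alpha}$ with $0<\alpha<1$ | $\Theta(\log(1/\varepsilon)/\gamma^2)$ |
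| WTA; MRR; NDCG@$t$ with $t\le\sqrt n$; discount $r^{-\alpha}$ with $\alpha\ge1$ | $\Theta(\log(n/\varepsilon)/\gamma^2)$ |

A polynomial time algorithm would bound $E^*$ independently of $n$. The two theorems therefore also give a dichotomy.

**COROLLARY 1.** *Assume Gap-ETH. Let $D$ be an efficiently computable discount with $D(2)<1$ and with $A$ bounded as $n\to\infty$. Direct optimization is possible in randomized time $\mathrm{poly}(m,n,d)$ for every fixed $\gamma$ and $\varepsilon$ if and only if $K$ is bounded as $n\to\infty$.*

#### 5.2.2 Feature sparsification

The next bound needs no complexity assumption. It applies to any ranker that reads a fixed set of features, including nonlinear, randomized and listwise rankers.

**THEOREM 4.** *Let the measure be WTA, MRR, MAP, or standard NDCG with or without a cutoff. Let $n\ge2$, $\gamma\le1/4$, $\varepsilon\le1/60$ and $d\ge8\ln(n/\varepsilon)/\gamma^2$. There is a distribution of queries with $\mathrm{OPT}_\gamma\ge1-\varepsilon$ on which every ranker of expected value at least $\mathrm{OPT}_\gamma-\varepsilon$ reads at least*
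$$\frac{\ln(n/(30\varepsilon))}{9\gamma^2}$$
*features.*

The two rows of Table 1 thus contain measures with the same optimal sparsity. They differ in how hard it is to find the features.

## 6. CONCLUSIONS

Against an $L_1$-bounded competitor at a fixed margin, untruncated NDCG and MAP can be optimized to any fixed accuracy in polynomial time. The output is a linear ranker whose sparsity is optimal in the worst case. Under Gap-ETH, no polynomial time algorithm with linear output does the same for WTA, MRR or NDCG at a fixed cutoff.

These are worst-case results. RestartRank is impractical at small margins, and we report no experiments. It remains open whether nonlinear rankers can avoid the lower bounds on time. For very steep discounts, such as a cutoff at $n/2$, our upper and lower bounds on the exponent do not match.

## APPENDIX

### The Examples of Section 3.1

For the logarithmic discount of NDCG [12], and for $r^{-\alpha}$ with $\alpha\le1$, the product $rD(r)$ is nondecreasing. This gives $A=1$. Truncation at $t$ adds only the constraint $A\ge t$, when $t<n$. It also makes $I(n)=I(t)$, so $K\ge n/t$.

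For the logarithmic discount and $a\le R$,
$$D(a)/D(R)\le1+\log_2(R/a)\le2\sqrt{R/a}.$$
Summing over $a\le t$ and using $I(R)\ge RD(R)$ gives $I(t)/I(R)\le4\sqrt{t/R}$. Hence $K\le64$.

For $0<\alpha<1$, we have $I(t)/I(R)\le(t/R)^{1-\alpha}/(1-\alpha)$, so $K$ is bounded. For $\alpha\ge1$, we have $I(t^2)-I(t)\le t^{1-\alpha}\ln t\le I(t)$. Taking $t=\lfloor\sqrt n\rfloor$ gives the stated bound.

### Proof of Theorem 1

**Lemma 1.** *Let $b$ and $b^*$ be count vectors for a set $Y$ of size $R$, with entries at most $n-R$. Suppose $b_i\le(1+2\tau)b_i^*$ for all $i$ outside an exceptional set of size $B$. Then $\Phi(b^*)-\Phi(b)$ is at most*

- *$2A\tau+I(B)/I(R)$ for NDCG;*
- *$2\tau+3\sqrt{B/R}$ for MAP;*
- *$2\tau$ for MRR, provided $B=0$.*

PROOF. Number $Y$ so that $b_1^*\le\dots\le b_R^*$, and put $\pi_i=i+b_i^*$. These positions are distinct. Let $i_1<\dots<i_{R-B}$ be the nonexceptional indices, so that $a\le i_a\le a+B$. The $a$ counts $b_{i_1},\dots,b_{i_a}$ are all at most $(1+2\tau)b^*_{i_a}$. Hence

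$$a+b_{(a)}\le(1+2\tau)\pi_{i_a}\qquad(a\le R-B). \tag{2}$$

*NDCG.* Summing the inequality that defines $A$ gives $D(r)-D(r')\le AD(r)(r'-r)/r$ for $r\le r'\le n$. With (2) and monotonicity of $D$, this yields
$$D(a+b_{(a)})\ge(1-2A\tau)D(\pi_{i_a}).$$
The nonexceptional terms of $\sum_iD(\pi_i)$ sum to at most $I(R)$, and the exceptional terms sum to at most $I(B)$. Summing over $a$ proves the bound.

*MAP.* By (2),
$$\frac a{a+b_{(a)}}\ge\frac a{\pi_{i_a}}-2\tau\ge\frac{i_a}{\pi_{i_a}}-\min\Big\{1,\frac B{i_a}\Big\}-2\tau.$$
We have $\sum_{i\le R}\min\{1,B/i\}\le\sum_{i\le R}\sqrt{B/i}\le2\sqrt{BR}$. The exceptional terms of $\sum_i i/\pi_i$ sum to at most $B\le\sqrt{BR}$. Sum over $a$ and divide by $R$.

*MRR.* Apply (2) with $a=1$. □

PROOF (of Theorem 1). Fix a query and a level. Let $b_i$ count the $(\gamma/2)$-rivals of $i$ under $\beta$, and let $b_i^*$ count its $\gamma$-rivals under $\beta^*$. Let $u_i$ be the fraction of the former that form a valid pair with $i$, taking $u_i=0$ if $b_i=0$. Let $\bar u$ be the average of the $u_i$. Then $\mathbb E\,\bar u=\mathrm{reg}(\beta,\beta^*)$.

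A rival that does not form a valid pair is counted in $b_i^*$, so $b_i^*\ge(1-u_i)b_i$. For $\tau\le1/2$, Lemma 1 therefore applies with the exceptional set $\{i:u_i>\tau\}$, whose size we call $B$.

Put $k=\lceil\log_2(2/\varepsilon)\rceil$, and choose $\tau$ and $\lambda$ as follows.

| | $\tau$ | $\lambda$ |
|---|---|---|
| NDCG | $\varepsilon/(4A)$ | $1/\min\{R_{\max},(2K)^k\}$ |
| MAP | $\varepsilon/4$ | $(\varepsilon/6)^2$ |
| MRR | $\varepsilon/2$ | $1/R_{\max}$ |

In each case $\tau\lambda=1/\Lambda(\varepsilon)$.

If $B\ge\lambda R$, then $\Lambda(\varepsilon)\bar u\ge1\ge\Phi(b^*)-\Phi(b)$.

If $B<\lambda R$, we claim that $\Phi(b^*)-\Phi(b)\le\varepsilon$. For MAP and MRR this follows at once from Lemma 1. For NDCG, either $B=0$, or $B\ge1$ and $B(2K)^k<R$. In the latter case let $L=\lfloor K\rfloor+1\le2K$. The definition of $K$ gives $I(Lt)>2I(t)$ whenever $t\ge1$ and $Lt\le n$. Applying this $k$ times gives $I(B)/I(R)\le2^{-k}\le\varepsilon/2$, and Lemma 1 proves the claim.

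In all cases $\Phi(b^*)-\Phi(b)\le\varepsilon+\Lambda(\varepsilon)\bar u$. Take expectations. □

### Proof of Theorem 2

Fix $\beta^*$ attaining $\mathrm{OPT}_\gamma$, and consider one run.

*The run cannot make $T$ valid updates.* Let $Z(\theta)=\sum_k(e^{\eta\theta_k}+e^{-\eta\theta_k})$. Every update $z=x_i-x_j$ has $\|z\|_\infty\le2$ and $\langle\beta,z\rangle<\gamma/2$. Hoeffding's lemma [8] gives

$$\ln\frac{Z(\theta+z)}{Z(\theta)}=\ln\mathbb E_{v\sim P_\theta}e^{\eta\langle v,z\rangle}\le\frac{\eta\gamma}2+2\eta^2.$$

After $T$ valid updates, we would have

$$\eta\gamma T\le\eta\langle\beta^*,\theta\rangle\le\eta\|\theta\|_\infty\le\ln Z(\theta)\le\ln(2d)+T\Big(\frac{\eta\gamma}2+2\eta^2\Big).$$

This says $T\le32\ln(2d)/\gamma^2$, contrary to the choice of $T$.

*The run finds a good iterate.* Call $\beta$ *good* if $M_{\gamma/2}(\beta)\ge\mathrm{OPT}_\gamma-\varepsilon/2$. If $\beta$ is not good, Theorem 1 with $\varepsilon/4$ in place of $\varepsilon$ gives $\mathrm{reg}(\beta,\beta^*)\ge p$.

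Let $F_k$ be the event that the first $k$ rounds contain a good iterate or all make valid updates. Then $\Pr(F_{k+1})\ge p\Pr(F_k)$, so $\Pr(F_T)\ge p^T$. By the previous step, $F_T$ implies that some iterate is good.

*Sparsification preserves its value.* Let $\beta$ be the first good iterate and $\tilde\beta$ its candidate. The draws in step 2 do not affect the iterates. By Hoeffding's inequality, each document satisfies

$$\Pr\big(|\langle\tilde\beta-\beta,x\rangle|\ge\gamma/4\big)\le2e^{-s\gamma^2/32}\le\frac\varepsilon{4n}.$$

By Markov's inequality, with probability at least $1/2$ at most an $\varepsilon/2$ fraction of the queries contain a document with such a deviation. On every other query, a document outside $Y$ that precedes $i\in Y$ under $\tilde\beta$ must be a $(\gamma/2)$-rival of $i$ under $\beta$. Monotonicity of $\Phi$ gives
$$M(\tilde\beta)\ge M_{\gamma/2}(\beta)-\varepsilon/2\ge\mathrm{OPT}_\gamma-\varepsilon.$$

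Each run thus succeeds with probability at least $p^T/2$, and all runs fail with probability at most $\delta$. The time bound follows from $p^{-T}=(2d)^{O(\log(1/p)/\gamma^2)}$.

*Generalization.* All candidates lie in a fixed set of at most $(2d)^s$ vectors. Fix also a competitor whose population margin value is within $\varepsilon/3$ of the supremum. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, the empirical values of all these vectors, and the empirical margin value of the competitor, are within $\varepsilon/3$ of their expectations. The total error is then at most $2\varepsilon$. □

### Proof of Theorem 3

The following lemma stores $V\sigma$ bits in a weight vector of dimension about $2^{V/g}$, at margin of order $1/\sqrt g$.

**Lemma 2.** *Let $V,\sigma,g$ be positive integers with $g$ odd, and let $d=2^{\sigma+g+\lceil V/g\rceil}$. There are explicit vectors $\phi_{v,a}\in\{\pm1\}^d$, for $v\le V$ and $a\in\{0,1\}^\sigma$, and a rational number $\mu\in[1/\sqrt{3g},1]$ with the following property. For every choice of strings $a_1^*,\dots,a_V^*$, some probability vector $\beta$ satisfies*
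$$\langle\beta,\phi_{v,a}\rangle=\mu\cdot\mathbf 1(a=a_v^*)\qquad\text{for all }v,a.$$

PROOF. Pad $V$ to a multiple of $g$, and write $v=(k,i)$ with $k\le V/g$ and $i\le g$. Index the coordinates by triples $(u,w,z)\in\{0,1\}^\sigma\times\{\pm1\}^g\times\{\pm1\}^{V/g}$, and put
$$\phi_{(k,i),a}(u,w,z)=z_kw_i(-1)^{\langle u,a\rangle}.$$

Draw $u$ and $w$ independently and uniformly. Set
$$\xi_{ki}=w_i(-1)^{\langle u,a^*_{(k,i)}\rangle},\qquad z_k=\operatorname{sign}\sum_i\xi_{ki}.$$
Let $\beta$ be the law of $(u,w,z)$.

Given $u$, the variables $\xi_{k1},\dots,\xi_{kg}$ are independent uniform signs. Let $S$ be their sum. By symmetry, $\mathbb E[z_k\xi_{ki}\mid u]=\mathbb E|S|/g=:\mu$. Since $\mathbb ES^2=g$ and $\mathbb ES^4\le3g^2$, Hölder's inequality gives $\mu\ge1/\sqrt{3g}$. Finally,
$$\langle\beta,\phi_{v,a}\rangle=\mu\,\mathbb E_u(-1)^{\langle u,a+a_v^*\rangle}=\mu\cdot\mathbf 1(a=a_v^*).\qquad\square$$

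PROOF (of Theorem 3). Take a formula as in Gap-ETH, with every variable occurring. It has between $\nu/3$ and $\Delta\nu$ clauses. Split the variables into $V=\lceil\nu/\sigma\rceil$ groups of size $\sigma$, padding the last group. The parameters $\sigma$ and $g$ stay fixed as $\nu\to\infty$, so Lemma 2 has $d=O(2^{\nu/(\sigma g)})$.

Let $W(\beta)$ be the fraction of queries on which $\beta$ puts a relevant document first. We give two constructions with $\mathrm{poly}(\nu)$ queries and binary grades. In each, $W(\hat\beta)$ decides the formula for any solution $\hat\beta$ of Definition 2.

An algorithm of exponent $E$ then decides the formula in time $d^{C\max\{E,1\}}\mathrm{poly}(\nu)$, where the absolute constant $C$ covers construction and evaluation. Gap-ETH forces

$$\max\{E,1\}\ge c_*\sigma g/C. \tag{3}$$

Fix an integer $J\ge8$ with $(1-\rho)^J\le0.1$. Let $g$ be the largest odd integer with $1/\sqrt{3g}\ge3J\gamma$. For small $\gamma_0$, we have $g=\Omega(1/\gamma^2)$, and the right side of (3) exceeds one. Thus (3) gives $E^*=\Omega(\sigma/\gamma^2)$.

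**First construction: $\sigma=\Omega(\log(1/\varepsilon))$.** Form a hypergraph on the pairs $(v,a)$, with two kinds of edges:

- the sets $\{(v,a),(v,a')\}$ with $a\ne a'$;
- for each clause, every assignment to its at most three groups that falsifies it.

Let $H$ be the number of edges, and put $\psi_{v,a}=\frac12(\frac{3\mu}4\mathbf 1-\phi_{v,a})$, where $\mathbf 1$ is the all-ones vector.

Each query has two documents. The first is irrelevant and has feature vector zero. The second is relevant and has some vector $x$, so it is ranked first exactly when $\langle\beta,x\rangle>0$. Make one query for each vertex, with $x=-\psi_{v,a}$. Make one for each edge, with $x$ equal to one third of the sum of $\psi$ over that edge. All entries lie in $[-1,1]$, and
$$m\le V2^\sigma+V4^\sigma+\Delta\nu8^\sigma\le3\Delta V16^\sigma.$$

Suppose the formula is satisfiable, and take $\beta$ from Lemma 2 for a satisfying assignment. Then $\langle\beta,\psi_{v,a}\rangle$ is $-\mu/8$ at the $V$ chosen vertices and $3\mu/8$ elsewhere. Every edge contains an unchosen vertex. So all $H$ edge queries and $V$ vertex queries are won with margin at least $\mu/24\ge\gamma$.

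Suppose instead that every assignment falsifies a $\rho$ fraction of the clauses. For any $\hat\beta$, let $S$ be the set of vertices with $\langle\hat\beta,\psi_{v,a}\rangle<0$, and let $f$ be the number of edges inside $S$. At most $|S|+H-f$ queries are won.

Deleting one vertex from each of those $f$ edges leaves at least $|S|-f$ vertices that contain no edge. They give at most one value to each group, and falsify no clause whose groups all have values. A group meets at most $\sigma\Delta$ clauses. Extending this partial assignment therefore shows that at least $\rho\nu/(3\sigma\Delta)\ge\rho V/(6\Delta)$ groups have no value, for $\nu\ge\sigma$. Hence

$$W(\hat\beta)\le\frac{H+V}m-\zeta,\qquad\zeta=\frac{\rho}{18\Delta^216^\sigma}.$$

On these queries $M=D_2+(1-D_2)W$, where $D_2=D(2)$ for NDCG and $D_2=1/2$ for MAP and MRR. In the satisfiable case, every solution has $W(\hat\beta)\ge(H+V)/m-\varepsilon/(1-D_2)$. The two cases are separated if $\varepsilon<(1-D_2)\zeta$. For $\varepsilon\le\varepsilon_0$, the largest $\sigma$ meeting this condition is positive and is $\Omega(\log(1/\varepsilon))$.

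**Second construction: $\sigma=\Omega(\log K)$, for $K\ge K_0$ and $\varepsilon\le1/2$.** For NDCG, choose $t_0\le R_0\le n$ with $R_0/t_0=K$ and $I(R_0)\le2I(t_0)$. Put $Q=\lfloor K^{1/8}\rfloor$. The eight ratios $I(t_0Q^{i+1})/I(t_0Q^i)$, for $0\le i\le7$, have product at most two. So there is a $t$ with

$$Qt\le n,\qquad I(Qt)\le1.1\,I(t). \tag{4}$$

For MRR, take $t=10$ and $Q=\lfloor n/10\rfloor$. In both cases let $\sigma=\lfloor\log_2Q/(3J)\rfloor$. For large $K_0$, this is positive and is $\Omega(\log K)$.

Make one query for each $J$-tuple of clauses. Choose $3J$ distinct groups that include all the variables of the tuple. For each assignment $(a_v)$ to these groups, in lexicographic order, list $t$ consecutive copies of a document with vector
$$\frac1{3J}\sum_v\phi_{v,a_v}.$$
The document is relevant if the assignment satisfies all $J$ clauses. The list has length $2^{3J\sigma}t\le Qt\le n$. If some list has no relevant document, the formula is unsatisfiable and we stop.

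Suppose the formula is satisfiable, and take $\beta$ from Lemma 2. In each list, the $t$ copies of the satisfying assignment beat every other document by at least $\mu/(3J)\ge\gamma$. Thus $\mathrm{OPT}_\gamma\ge I(t)/I(Qt)\ge0.9$ for NDCG, and $\mathrm{OPT}_\gamma=1$ for MRR.

Now let $\hat\beta$ be arbitrary. For each group $v$, let $\hat a_v$ be the lexicographically first maximizer of $\langle\hat\beta,\phi_{v,a}\rangle$. Scores are additive over groups. In every list, the first $t$ positions therefore hold the copies of the restriction of the single assignment $\hat a$. It follows that $W(\hat\beta)$ is the $J$-th power of the fraction of clauses satisfied by $\hat a$.

If these first $t$ documents are irrelevant, the reciprocal rank is at most $1/11$. The list has at least $t$ relevant documents, so by (4) its NDCG is then at most $(I(Qt)-I(t))/I(t)\le0.1$. Consequently $M(\hat\beta)\le W(\hat\beta)+0.1$.

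In the satisfiable case, every solution has $M(\hat\beta)\ge0.4$ and hence $W(\hat\beta)\ge0.3$. In the other case, $W(\hat\beta)\le(1-\rho)^J\le0.1$. This proves the second assertion of the theorem.

The first assertion follows by taking the larger of the two lower bounds. When $K<K_0$, the first construction suffices. □

### Proof of Theorem 4

Choose the single relevant document $i^*$ uniformly among $n$ documents. Given $i^*$, let all features be independent signs, with mean $2\gamma$ for document $i^*$ and mean zero for the others. Call this distribution $P$.

Take $\beta=(1/d,\dots,1/d)$. By Hoeffding's inequality, except with probability $ne^{-d\gamma^2/8}\le\varepsilon$, the relevant document scores at least $3\gamma/2$ and every other document scores at most $\gamma/2$. Hence $\mathrm{OPT}_\gamma\ge1-\varepsilon$.

Suppose a ranker reads a set $S$ of $k$ features and has expected value at least $1-2\varepsilon$. Let $F$ be the event that it puts $i^*$ first. Outside $F$, each of the measures is at most $2/3$. So $P(F^c)\le6\varepsilon\le0.1$.

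Let $P_0$ be the same distribution with all features unbiased. Under $P_0$, the index $i^*$ is independent of the features, so $P_0(F)=1/n$. On $i^*$ and the features in $S$, the likelihood ratio of $P$ to $P_0$ is $L=\prod_{j\in S}(1+2\gamma x_{i^*j})$. Since $\gamma\le1/4$,

$$\mathbb E_0L^2=(1+4\gamma^2)^k\le e^{4\gamma^2k},\qquad \mathbb E_0L^{-1}=(1-4\gamma^2)^{-k}\le e^{5\gamma^2k}.$$

Two applications of the Cauchy–Schwarz inequality give

$$0.81\le P(F)^2\le P_0(F)\,\mathbb E_0L^2\le\frac{e^{4\gamma^2k}}n,$$
$$\frac14\le P_0(F^c)^2\le P(F^c)\,\mathbb E_0L^{-1}\le6\varepsilon\,e^{5\gamma^2k}.$$

Multiplying them yields $e^{9\gamma^2k}\ge n/(30\varepsilon)$, which is the stated bound. □
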